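# On the Boosting Ability of Algorithms That Filter by Simple Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-down decision tree algorithm needs weak hypotheses only for very simple distributions, those obtained by conditioning on a conjunction of earlier tests. Its best bound is $\exp(O(N))$ weak hypotheses, where $N=\ln(1/\epsilon)/\gamma^2$, while AdaBoost uses $O(N)$ on more complicated distributions. We determine the trade-off between these extremes. If the filtered distributions are described by a few AND/OR circuits of fixed depth $d$ in the earlier hypotheses, then the cost of boosting is
$$\exp\big(\Theta(N^{1/(2d-1)})\big),$$
up to factors polynomial in $1/\epsilon$. The lower bound permits any rule for combining the hypotheses. The upper bound comes from a top-down algorithm that builds its node functions by recursively discarding examples.

Two further results concern standard heuristics. Under the assumption that the analysis of Kearns and Mansour actually uses, every learning algorithm needs $(1/\epsilon)^{\Omega(1/\gamma^2)}$ examples or membership queries, so their bound is optimal for all representations. Under the usual weak learning assumption, the rule-growing heuristic of FOIL and RIPPER is a boosting algorithm using $(1/\epsilon)^{O(1/\gamma)}$ rules. This exponent has optimal order among rule lists, and no decision tree attains it.

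## 1 Introduction

Many successful learning heuristics work by selecting a subset of the data with a short logical description and looking for a useful test on that subset. Decision tree programs select the examples that reach a leaf. Rule learners select those that satisfy a partial rule and have escaped all earlier rules. Kearns and Mansour [13] proved that the first kind of heuristic is a boosting algorithm. With a suitable splitting criterion, tests of advantage $\gamma$ yield error $\epsilon$ after $(1/\epsilon)^{O(1/\gamma^2)}$ splits.

This bound is exponential in that of AdaBoost [8], and their paper offers two comments on the gap. The first is that trees are a poor representation for majority votes. The second is that a tree asks easier questions of the weak learner: it needs an advantage only on restrictions of the target distribution to conjunctions, with the two classes rebalanced. Dietterich, Kearns and Mansour [6] pursued the second idea experimentally, as an explanation of why the algorithms are closer in practice than their bounds suggest.

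This leaves a basic question. How efficient can a boosting algorithm be if it asks only easy questions? Lower bounds on tree size do not answer it. An algorithm might collect a few hypotheses on simple distributions and then combine them by a vote, or in any other way.

We answer the question when simplicity is measured by the number of alternations of AND and OR. For fixed $\epsilon$, the optimal costs at depths $1,2,3,\ldots$ are
$$\exp(\Theta(\gamma^{-2})),\qquad \exp(\Theta(\gamma^{-2/3})),\qquad \exp(\Theta(\gamma^{-2/5})),\qquad\ldots$$
(See Theorem 4.1.) The Kearns–Mansour bound is the first term of this sequence. No change in the final hypothesis improves the order of its exponent, while every added level of depth in the filters does. Polynomial cost is impossible at constant depth, even with real-valued weights that depend on the labels.

The first two depths contain algorithms used in practice, and there we prove more. We show that the cost of top-down learning is forced information-theoretically by the weakness of its assumption. We also show that the rule-growing method of FOIL [20] and RIPPER [4], whose filters have depth two, already reduces the exponent from $1/\gamma^2$ to $1/\gamma$. Section 3 relates these results to earlier work.

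## 2 Boosting Algorithms and Their Filters

Fix a target function $f:X\to\{0,1\}$ and a target distribution $P$. Throughout, $\gamma\in(0,1/2]$, $\epsilon\in(0,1/8]$ and
$$N=\ln(1/\epsilon)/\gamma^2.$$
We identify subsets of $X$ with boolean functions. A region $R\subseteq X$ has *weight* $P(R)$, and is *mixed* if both labels occur in it with positive probability. For mixed $R$, let $P_y(A\mid R)$ be the probability of $A$ given that $x\in R$ and $f(x)=y$. The *balanced distribution* $P'_R$ is the average of $P_0(\cdot\mid R)$ and $P_1(\cdot\mid R)$.

A *$\gamma$-weak learner* answers each distribution submitted to it with a boolean function of error at most $1/2-\gamma$ on that distribution. For $P'_R$, this requirement is equivalent to
$$P_1(h\mid R)-P_0(h\mid R)\ge2\gamma. \tag{1}$$
As in [13], we let algorithms compute probabilities under $P$ exactly.

Our circuits have AND and OR gates of arbitrary finite fan-in, and negations are free. Size is the number of gates, and depth is the largest number of gates on a path.

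**Definition 1** *A **$(d,s)$-filter** over boolean functions $h_1,h_2,\ldots$ is the region accepted by a decision tree of depth at most $\log_2s$, each of whose nodes tests a circuit of depth at most $d$ and size at most $s$ in the $h_i$.*

The tree on top lets a filter combine several circuits of either polarity. For example, any intersection of at most $\log_2s$ such circuits is a filter.

**Definition 2** *A **$(d,s)$-booster** calls the weak learner at most $s$ times. Each call submits $P'_R$ for a mixed $(d,s)$-filter $R$ over the hypotheses returned so far. The output is an arbitrary boolean function of the returned hypotheses. We write $s_d(\gamma,\epsilon)$ for the least integer $s\ge1$ for which some $(d,s)$-booster achieves error at most $\epsilon$ for every $f$, $P$ and $\gamma$-weak learner.*

A conjunction of any length is a single gate. Thus the algorithm of [13], with each split supplied by a weak learner, shows that $s_1(\gamma,\epsilon)\le(1/\epsilon)^{O(1/\gamma^2)}$. Depth one also covers algorithms that use the weak learner to grow many trees on $P$ and then combine them arbitrarily.

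Figure 1 gives our algorithm for general $d$. Its parameters are
$$k=N^{1/(2d-1)},\qquad \beta_j=\min(\gamma k^j,1/2),\qquad D=\left\lceil 32\ln(1/\epsilon)/\beta_{d-1}^2\right\rceil. \tag{2}$$
To find a set that favors label $y$, the procedure Peel repeatedly removes sets that favor the other label, and keeps the remainder.

```
Peel_j(R, y):
1  if j = 0: get h from the weak learner on P'_R; return {x : h(x) = y}.
2  A ← X.
3  while P_{1-y}(A|R) > (1 - β_j) P_y(A|R):
4      A ← A \ Peel_{j-1}(R ∩ A, 1 - y).
5  Return A.

Split(R):
1  A ← X.
2  while P_0(A|R) > 1/2:
3      A ← A \ Peel_{d-1}(R ∩ A, 0).
4  Return A.

PeelTree_d:
1  Start with a single leaf.
2  while some leaf R is mixed, has depth < D and has weight ≥ ε 2^{-D}:
3      Replace it by an internal node testing Split(R).
4  Output the tree, with majority labels at the leaves.
```

Figure 1: Algorithm $\mathbf{PeelTree}_d$.

We also study the classical separate-and-conquer method, shown in Figure 2. It uses a finite class $F$ of tests, and a *literal* is a member of $F$ or its negation. Let $\pi(R)$ and $\nu(R)$ be the weights of the positive and negative examples in $R$, and let $q(R)=\pi(R)/P(R)$. Line 5 maximizes the FOIL gain [20], taken to be zero when $\pi(R\cap L)=0$. RIPPER [4] grows rules with the same criterion. We omit pruning, as [13] does for trees.

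```
Cover_F(ε):
1  U ← X.
2  while π(U) > ε/2:
3      Start an empty rule; R ← U.
4      while ν(R) > (ε/2) π(R):
5          Choose a literal L maximizing π(R ∩ L) ln( q(R ∩ L) / q(R) ).
6          Add L to the rule; R ← R ∩ L.
7      U ← U \ R.
8  Output the disjunction of the rules.
```

Figure 2: Algorithm $\mathbf{Cover}_F(\epsilon)$.

## 3 The Weak Hypothesis Assumption

We use the following notion from [13].

**Definition 3** *The target $f$ **$\gamma$-satisfies the Weak Hypothesis Assumption** with respect to $F$ **over** a family $\mathcal P$ of distributions if each member of $\mathcal P$ admits some $h\in F$ of error at most $1/2-\gamma$. When no family is named, $\mathcal P$ consists of all distributions.*

A booster with simpler filters succeeds under a smaller family $\mathcal P$. The analysis in [13] needs only the balanced distributions at nodes of decision trees over $F$. We call this family $\mathcal P_{\rm tree}$. We write $\mathcal P_{d,s}$ for the balanced distributions on the mixed $(d,s)$-filters over $F$ that have weight at least $1/s$.

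With no restriction on the distributions, $\Theta(N)$ calls are necessary and sufficient [7, 8]. Mansour and McAllester [17] obtained polynomial cost using only restriction and rebalancing, with filters computed by branching programs. Recursive boosting goes back to Schapire [22], and Grossmann [9] considered nested decision trees.

Existing lower bounds concern other resources. Some limit the final hypothesis. These include bounds for trees and related partitions [13, 18, 2], and proofs that the combining step in hard-core constructions and hardness amplification must compute majority [15, 23]. Others limit the number of adaptive rounds [12, 16]. We allow full adaptivity and an arbitrary final hypothesis, and we know of no earlier lower bound in terms of the circuit complexity of the filters. Rule learners have been placed inside boosting algorithms [5], but we know of no boosting guarantee for the covering heuristic itself.

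Several of our tools come from circuit complexity. The formulas built by Peel are adaptive analogues of the approximate-majority constructions of Valiant [24], O'Donnell and Wimmer [19] and Amano [1]. Those constructions work with independent inputs, whereas our inputs are chosen by an adversary. Gaining purity by repeated intersection, at an exponential cost in weight, also appears in Lovett's work on communication complexity [14]. Our lower bound uses the switching lemma [10, 21, 11] and the known connection between random restrictions and biased coins (see [3]). Biased coins also underlie the boosting lower bounds of [7, 16].

## 4 Statement of the Main Result

**Theorem 4.1** *There are absolute constants $c_1,c_2>0$ such that for every $d\ge1$,*
$$\epsilon\exp\left(c_1N^{1/(2d-1)}\right)\ \le\ s_d(\gamma,\epsilon)\ \le\ \epsilon^{-c_2}\exp\left(c_2\,d\,N^{1/(2d-1)}\right). \tag{3}$$
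*The upper bound is achieved by $\mathbf{PeelTree}_d$. The lower bound holds even for randomized boosters that know $f$ and $P$.*

Taking $d=\lceil\ln N\rceil$ makes the upper bound polynomial in $1/\gamma$ and $1/\epsilon$. For fixed $\epsilon$, the lower bound shows that polynomial cost requires $d=\Omega(\log N/\log\log N)$.

The same threshold decides whether the assumption guarantees any accurate hypothesis over $F$. This version involves no oracle model.

**Corollary 4.2** *If $s$ is at least the right side of (3), then the Weak Hypothesis Assumption over $\mathcal P_{d,s}$ with advantage $\gamma$ suffices for $\mathbf{PeelTree}_d$ to reach error $\epsilon$. If $s$ is below the left side, there are $f$, $P$ and $F$ satisfying this assumption for which every function of the members of $F$ has error at least $2\epsilon$.*

Reweighting does not remove the obstacle. A *weighted $(d,s)$-booster* may submit any distribution with density proportional to $W_{f(x)}(x)$ with respect to $P$. Here $W_0$ and $W_1$ are nonnegative functions of the earlier hypotheses, and every level set $\{W_y>z\}$ must be a $(d,s)$-filter. The rest of Definition 2 is unchanged.

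**Theorem 4.3** *A weighted $(d,s)$-booster that always achieves error at most $\epsilon$ must have*
$$s\ge\epsilon\exp\left(c_1\big(\ln(1/\epsilon)/\gamma\big)^{1/d}\right).$$

For fixed $\epsilon$, the exponent here has order $N^{1/(2d)}$. Weights and labels together are therefore worth less than one further level of depth.

The next theorem applies to all learning algorithms, however they access the inputs or represent their hypotheses.

**Theorem 4.4** *There is a constant $c>0$ such that the following holds for $\gamma,\epsilon\le c$. Let $P$ be uniform on $[0,1)$, and let $F$ consist of the tests $x\ge z$ and their negations. Suppose an algorithm achieves expected error at most $\epsilon$ on every target that $\gamma$-satisfies the Weak Hypothesis Assumption over $\mathcal P_{\rm tree}$. Then it uses at least $(1/\epsilon)^{c/\gamma^2}$ random examples and membership queries in total.*

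Thus, under the weaker assumption of [13], the exponential cost belongs to the learning problem itself. Under the full assumption, a familiar heuristic does substantially better than any tree. A *rule list* below is an ordered list of conjunctions with output labels, ending in a default rule.

**Theorem 4.5** *If $f$ $\gamma$-satisfies the Weak Hypothesis Assumption with respect to $F$, then $\mathbf{Cover}_F(\epsilon)$ achieves error at most $\epsilon$ with at most*
$$\left\lceil\frac{\ln(2/\epsilon)}{\gamma\epsilon}\left(\frac2\epsilon\right)^{1/(e\gamma)}\right\rceil \tag{4}$$
*rules, each of length at most $1+\ln(2/\epsilon)/\gamma$. Conversely, for some constant $c>0$ and all $\gamma,\epsilon\le c$, there is an instance satisfying the assumption, with $|F|=\lceil N\rceil$, on which error $\epsilon$ requires $(1/\epsilon)^{c/\gamma}$ rules in any rule list and $(1/\epsilon)^{c/\gamma^2}$ leaves in any decision tree.*

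The tree bound is standard and is included for comparison. The full assumption also holds for empirical distributions, so Occam's Razor shows that Cover learns from $(1/\epsilon)^{O(1/\gamma)}\log(2|F|/\delta)$ examples with confidence $1-\delta$. A tree learner that creates no empty leaves needs $(1/\epsilon)^{\Omega(1/\gamma^2)}$ examples on the instance in the theorem.

We have not matched the constants in (3), including the factor $d$, or determined the exact exponent for weighted boosters. If a filter must be a single circuit of depth $d\ge2$, with no tree on top, Theorem 4.1 places the power of $N$ between $1/(2d-1)$ and $1/(2d-3)$.

Section 5 proves Theorem 4.1, Corollary 4.2 and Theorem 4.3. Theorems 4.4 and 4.5 are proved in the Appendix.

## 5 Proof of the Main Result

The exponent $2d-1$ arises in the same way in both directions. With a budget of $e^{O(k)}$, each of $d-1$ layers can multiply the advantage by about $k$. The top layer contributes only $\sqrt k$, as a majority of $k$ votes would. Error $\epsilon$ becomes attainable when $(\gamma k^{d-1})^2k$ reaches $\ln(1/\epsilon)$.

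### 5.1 Amplifying the Advantage by Peeling.

Note that $k\ge1$ and $\beta_j\le k\beta_{j-1}$. Put
$$\kappa=\frac{e^{-2k}}{2k},\qquad M=\lceil2k/\kappa\rceil\le e^{4k}.$$
We first record the effect of a sequence of removals. In the lemma, $a$ and $b$ are the surviving fractions of the favored and the disfavored class.

**Lemma 5.1** *Let $\beta\in(0,1/2]$. Starting from $(a,b)=(1,1)$, repeatedly replace $(a,b)$ by $(a',b')=(a(1-v),b(1-u))$, where $u,v\in[0,1]$ may vary but always satisfy*
$$v\le(1-\beta)u,\qquad u-v\ge\kappa\beta. \tag{5}$$
*After $n$ steps we have $a>0$, $a\ge b^{1-\beta}\ge b$ and $b/a\le e^{-n\kappa\beta}$. Moreover, every step satisfies $a'-b'\ge a\beta u$.*

**Proof:** Since $v<1$, the value $a$ stays positive. Bernoulli's inequality gives
$$(1-u)^{1-\beta}\le1-(1-\beta)u\le1-v,$$
so the inequality $a\ge b^{1-\beta}$ is preserved. Each step multiplies $b/a$ by
$$\frac{1-u}{1-v}\le1-(u-v)\le e^{-\kappa\beta}.$$
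Finally, $b\le a$ gives $a'-b'\ge a(u-v)\ge a\beta u$. □(Lemma 5.1)

**Lemma 5.2** *For mixed $R$, the call $\mathrm{Peel}_j(R,y)$ returns a set $A$ for which $a=P_y(A\mid R)$ and $b=P_{1-y}(A\mid R)$ satisfy*
$$b\le(1-\beta_j)a,\qquad a-b\ge\kappa\beta_j. \tag{6}$$
*Its loop runs at most $M$ times. Whenever the loop makes a recursive call, the region passed retains more than an $e^{-2k}$ fraction of each class in $R$.*

**Proof:** For $j=0$, Equation 1 gives $a-b\ge2\gamma$ for either value of $y$, which implies (6).

Let $j\ge1$ and $\beta=\beta_{j-1}$, and let $a,b$ refer to the current set $A$. By induction, each recursive call on a mixed region removes fractions $u$ of class $1-y$ and $v$ of class $y$ that satisfy (5). So Lemma 5.1 applies. Whenever the loop condition holds,
$$b>(1-\beta_j)a\ge e^{-2\beta_j}b^{1-\beta}.$$
Hence $a\ge b>e^{-2\beta_j/\beta}\ge e^{-2k}$. This proves the last assertion, and shows that the next region is mixed.

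After $M$ steps we would have $b/a\le e^{-2k\beta}\le e^{-2\beta_j}\le1-\beta_j$. The loop therefore stops by then, and the first part of (6) is its stopping condition.

The loop runs at least once. Let its last step lead from $(a,b)$ to $(a',b')$. If $v\le1/2$, then
$$a'-b'\ge\beta_ja'\ge\beta_je^{-2k}/2\ge\kappa\beta_j.$$
If $v>1/2$, then $u>1/2$ as well, and Lemma 5.1 gives
$$a'-b'\ge e^{-2k}\beta/2\ge\kappa\beta_j.$$
□(Lemma 5.2)

### 5.2 From Small Sets to a Decision Tree.

The sets returned by Peel have an amplified ratio between the classes, but may have small weight. Split collects enough of them to turn the ratio into an additive advantage. In this subsection let $\beta=\beta_{d-1}$. By (2),
$$\beta^{-2}=\max\left(4,\ \frac{k}{\ln(1/\epsilon)}\right). \tag{7}$$
In particular, $1/\beta\le2k$ and $D=O(k+\ln(1/\epsilon))$.

**Lemma 5.3** *For mixed $R$, the loop of $\mathrm{Split}(R)$ runs at most $M$ times, and its output satisfies $P_1(A\mid R)-P_0(A\mid R)\ge\beta/4$.*

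**Proof:** Apply Lemmas 5.1 and 5.2 with $a=P_1(A\mid R)$ and $b=P_0(A\mid R)$. While the loop continues, $a\ge b>1/2$, so the region passed is mixed. Since $M\kappa\beta\ge1$, after $M$ steps we would have $b\le b/a\le1/e$. So the loop stops by then.

Let its last step lead from $(a,b)$ to $(a',b')$, so that $b'\le1/2<b$. If $b'\ge1/4$, then
$$a'-b'\ge b'\big((b')^{-\beta}-1\big)\ge\beta b'\ln(1/b')\ge\beta/4.$$
If $b'<1/4$, then $u>1/2$, and $a'-b'\ge a\beta u\ge\beta/4$. □(Lemma 5.3)

**Proof of the upper bound in Theorem 4.1:** We use the square-root potential of [13]. Let $Z_i$ be the sum of $\sqrt{\pi(R)\nu(R)}$ over the nodes $R$ at depth $i$, so $Z_0\le1/2$. A split accepting fractions $a$ and $b$ of the two classes multiplies the contribution of its node by
$$\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}.$$
To verify this inequality, write $a=\sin^2\phi$ and $b=\sin^2\psi$ with $\phi,\psi\in[0,\pi/2]$. The left side is $\cos(\phi-\psi)$, and $|a-b|\le|\sin(\phi-\psi)|$.

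Lemma 5.3 now gives $Z_{i+1}\le e^{-\beta^2/32}Z_i$. The leaves at depth $D$ therefore contribute error at most $Z_D\le\epsilon/2$. Every other leaf is pure or has weight below $\epsilon2^{-D}$. There are at most $2^D$ leaves, and each errs on at most half its weight, so these contribute at most $\epsilon/2$.

It remains to count resources. The output of $\mathrm{Peel}_j$, for $j\ge1$, is an AND of at most $M$ negated outputs of $\mathrm{Peel}_{j-1}$. Hence it has depth at most $j$ and size at most $M^j$, and it uses at most $M^j$ calls. The same bounds hold for Split with $j=d$. The total number of calls is at most $2^DM^d$.

A region submitted to the weak learner is the intersection of at most $D$ node tests or their complements with the current sets $A$ of the $d$ active loops. Each of these is a circuit of depth at most $d$ and size at most $M^d$. Each active loop retains at least an $e^{-2k}$ fraction of the weight, so the region has weight at least $\epsilon2^{-D}e^{-2kd}$. Thus the algorithm is a $(d,s)$-booster with
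$$s=\left\lceil2^{D+d}M^d/\epsilon\right\rceil,$$
and all its filters have weight at least $1/s$. By (7), $\ln s=O(dk+\ln(1/\epsilon))$. This also proves the first half of Corollary 4.2. □(Upper bound)

### 5.3 What a Simple Filter Cannot Isolate.

For the lower bound, our weak learner will return independent, slightly biased votes on most inputs, and fair coins on a small set. To force progress on that set, a booster must concentrate a distribution on it. We show that simple filters cannot do so in both classes at once. Because a filter may have small weight, we need a multiplicative estimate.

A *$p$-restriction* $\rho$ leaves each variable unset with probability $p$, and otherwise gives it a uniform value, independently across variables. The next lemma is a version of the extended switching lemma of [11]. We include a proof by Razborov's encoding method [21].

**Lemma 5.4** *Let $\Phi_1,\ldots,\Phi_m$ be DNF formulas with at most $w$ literals per term, and let $\rho$ be a $p$-restriction with $p\le1/2$. Except with probability $2^m(32pw)^r$, a single decision tree of depth at most $r$ determines all the restricted formulas.*

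**Proof:** Evaluate the formulas in order. In the current formula, find the first term not falsified by $\rho$ and the answers so far. If there is none, or if it is already satisfied, move to the next formula. Otherwise query all its unset variables, which form a *block*, and repeat.

Suppose some run makes at least $r$ queries. Fix one such run, and cut it off after query $r$. Let its blocks be $B_1,\ldots,B_j$, taken from terms $t_1,\ldots,t_j$. Only the last block can be incomplete. Let $\alpha_i$ be the answers on $B_i$, and let $\sigma_i$ be the assignment to $B_i$ that agrees with $t_i$.

Encode $\rho$ by $\rho'=\rho\sigma_1\cdots\sigma_j$ and the following advice. For each query, record its position in its term, its answer, and whether it ends a block. Also record how many queries belong to each formula. There are at most $(4w)^r2^{r+m}$ possible values of the advice.

This encoding is injective. Suppose we have reconstructed $\rho\alpha_1\cdots\alpha_{i-1}\sigma_i\cdots\sigma_j$. The advice identifies the formula containing $t_i$, and $t_i$ is its first term not falsified by this assignment. The advice then gives $B_i$ and $\alpha_i$, so we can continue. Unsetting all the blocks recovers $\rho$.

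Finally, $\Pr[\rho]=(2p/(1-p))^r\Pr[\rho']\le(4p)^r\Pr[\rho']$. Summing over encodings gives the bound. □(Lemma 5.4)

Let $\mu_\theta$ be the product distribution in which each bit is 1 with probability $(1+\theta)/2$. View a $(d,s)$-filter as a subset $C$ of the cube of values of its inputs. Call it *heavy* if $\mu_0(C)>1/(8s)$, and *light* otherwise. Set
$$r=\lceil4\log_2(s/\epsilon)\rceil.$$

**Lemma 5.5** *Let $C$ be a heavy $(d,s)$-filter, and let $\theta>0$.*

*(a) If $64\theta^2(64r)^{2d-1}\le\ln(1/\epsilon)$, then at least one of $\mu_\theta(C)$ and $\mu_{-\theta}(C)$ is at least $\epsilon\mu_0(C)/2$.*

*(b) If $2\theta(64r)^d\le\ln(1/\epsilon)$, then both are.*

**Proof:** The filter is a disjoint union of at most $s$ accepting leaves. Fix one such leaf $K$. It is determined by $m\le\log_2s$ circuits, which have at most $s^2$ gates in total.

Apply $d$ successive restrictions, the first with parameter $1/64$ and the others with parameter $1/(64r)$. Initially, each gate of height one is a DNF of width one or its negation. If all gates of height less than $j$ have decision trees of depth at most $r$, then each gate of height at most $j$ is a DNF of width $r$ or its negation.

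At stage $j<d$, apply Lemma 5.4 separately to each gate of height $j$. Each application fails with probability at most $2\cdot2^{-r}$. At stage $d$, apply it jointly to the $m$ outputs, which fails with probability at most $s2^{-r}$. The combined restriction has parameter
$$p=r(64r)^{-d}.$$
Except with probability $3s^22^{-r}$, it leaves $K$ with a decision tree of depth at most $r$.

Put $\eta=\theta/p$. The hypothesis of (a) says that $r\eta^2\le\ln(1/\epsilon)$, and that of (b) says that $2r\eta\le\ln(1/\epsilon)$. Since $r\ge4\ln(1/\epsilon)$, either one implies $\eta\le1/2$. We can therefore sample $\mu_{\pm\theta}$ by drawing a $p$-restriction and filling the unset variables from $\mu_{\pm\eta}$. Filling them uniformly gives $\mu_0$.

Let $Q$ be a subcube fixing at most $r$ of the unset variables. In case (a),
$$\frac{\mu_\eta(Q)+\mu_{-\eta}(Q)}2\ge\sqrt{\mu_\eta(Q)\mu_{-\eta}(Q)}\ge(1-\eta^2)^{r/2}\mu_0(Q)\ge\epsilon\mu_0(Q). \tag{8}$$
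In case (b), for each sign,
$$\mu_{\pm\eta}(Q)\ge(1-\eta)^r\mu_0(Q)\ge\epsilon\mu_0(Q). \tag{9}$$
Both use $1-z\ge e^{-2z}$ for $z\in[0,1/2]$.

When the switching succeeds, the restricted $K$ is a disjoint union of such subcubes. Sum over these subcubes, average over restrictions, and then sum over $K$. In case (a) the result is
$$\frac{\mu_\theta(C)+\mu_{-\theta}(C)}2\ge\epsilon\left(\mu_0(C)-3s^32^{-r}\right).$$
In case (b) the same bound holds for each sign separately. Since $3s^32^{-r}\le1/(16s)\le\mu_0(C)/2$, the lemma follows. □(Lemma 5.5)

Equation 8 explains why the top layer gains only a square root. A filter that does not see the label acts on both classes, and the first-order effects of the two opposite biases cancel.

### 5.4 Finishing Up: An Evasive Weak Learner.

**Proof of the lower bound in Theorem 4.1:** Let $\theta=68\gamma$, and suppose the hypothesis of Lemma 5.5(a) holds. We show that every $(d,s)$-booster fails.

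An input consists of a uniform label $y=f(x)$, a type, and a sequence $u_1,u_2,\ldots$ of uniform numbers in $[0,1]$, all independent. The type is *hard* with probability $4\epsilon$ and *easy* otherwise. Define a fair coin and a biased vote by
$$g_i=\mathbf 1[u_i\le1/2],\qquad v_i=\mathbf 1\left[u_i\le\frac{1+(2y-1)\theta}{2}\right].$$

Fix the booster's random choices. Its $i$th call specifies a filter $C_i\subseteq\{0,1\}^{i-1}$, and hence a region $R_i=\{x:(h_1,\ldots,h_{i-1})(x)\in C_i\}$. Define
$$H_i=\{x\text{ hard}:(g_1,\ldots,g_{j-1})(x)\notin C_j\text{ for every light }C_j\text{ with }j\le i\}.$$
The weak learner returns the function $h_i$ that equals $g_i$ on $H_i$ and $v_i$ elsewhere. The sets $H_i$ decrease, so on $H_i$ we have $h_j=g_j$ for every $j\le i$.

We check that this answer is legal. Let $\phi_y=P_y(X\setminus H_i\mid R_i)$. Neither $R_i$ nor $H_i$ depends on $u_i$, so the error of $h_i$ on $P'_{R_i}$ is
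$$\frac12-\frac\theta4(\phi_0+\phi_1).$$
It suffices to show that some $\phi_y$ is at least $1/17$.

If $C_i$ is light, then $R_i\cap H_i$ is empty, and $\phi_0=\phi_1=1$. Suppose $C_i$ is heavy. Given either label, the probability of $R_i\cap H_i$ is at most $4\epsilon\mu_0(C_i)$. On easy inputs with a given label, the earlier hypotheses have law $\mu_\theta$ or $\mu_{-\theta}$. By Lemma 5.5(a), for one of the labels the probability of being easy and in $R_i$ is at least
$$(1-4\epsilon)\,\epsilon\mu_0(C_i)/2\ge\epsilon\mu_0(C_i)/4.$$
For that label, $\phi_y\ge(1/4)/(1/4+4)=1/17$.

Let $H$ be the last of the sets $H_i$. The light filters exclude at most $1/8$ of the hard inputs, so $P(H)\ge3\epsilon$. Membership in $H$ depends only on the type and the fair coins, and on $H$ every returned hypothesis equals a fair coin. Thus, given $H$, the label is uniform and independent of all returned hypotheses. Any function of them has error at least $3\epsilon/2$.

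A successful booster must therefore violate the hypothesis of Lemma 5.5(a), which means that
$$64\cdot68^2\,(64r)^{2d-1}>N.$$
Since $r\le5\log_2(s/\epsilon)$, this gives $\ln(s/\epsilon)\ge c_1N^{1/(2d-1)}$ for an absolute constant $c_1$. □(Theorem 4.1)

**Proof of Corollary 4.2:** Only the second half remains. If $s$ is below the left side of (3), the hypothesis of Lemma 5.5(a) holds with $\theta=68\gamma$. Use the same $f$ and $P$. Let $F=\{h_1,h_2,\ldots\}$, where $h_i$ equals $g_i$ on all hard inputs and $v_i$ on all easy inputs. Every function of these has error at least $2\epsilon$.

Let $R$ be a mixed filter of weight at least $1/s$. If it is heavy, the calculation above shows that easy inputs make up at least $1/17$ of one class in $R$. If it is light, its hard inputs have weight at most $4\epsilon/(8s)\le P(R)/16$, so the same conclusion holds. Any $h_i$ not read by the filter then has advantage at least $\gamma$ on $P'_R$. □(Corollary 4.2)

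**Proof of Theorem 4.3:** Suppose the hypothesis of Lemma 5.5(b) holds with $\theta=68\gamma$. Use the evasive weak learner, but at each call exclude from $H_i$ the light level sets of both $W_0$ and $W_1$. Each weight function has finitely many level sets, and they are nested. A call therefore excludes at most a $2/(8s)$ fraction of the hard inputs. We still have $P(H)\ge3\epsilon$, so the final error is at least $3\epsilon/2$.

The submitted distribution is a mixture of $P$ conditioned on sets of the form $\{f=y\}\cap\{W_y>z\}$. Each component gives probability at least $1/17$ to the complement of $H_i$. This is immediate for light level sets, and follows from Lemma 5.5(b) for heavy ones. Hence $h_i$ has advantage at least $\theta/34\ge\gamma$, and is a legal answer.

Success therefore requires $136\gamma(64r)^d>\ln(1/\epsilon)$. This gives the theorem, after decreasing $c_1$ if necessary. □(Theorem 4.3)

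## Appendix

**Proof of Theorem 4.4:** Let $\theta=80\gamma\le1/2$. Give each half-open dyadic interval $J$ a sign $\sigma_J\in\{-1,1\}$. Put $q_{[0,1)}=1/2$, and for the two halves $J_0,J_1$ of $J$ define
$$q_{J_1}=q_J+\sigma_J\theta q_J(1-q_J),\qquad q_{J_0}=q_J-\sigma_J\theta q_J(1-q_J).$$
All these values lie in $(0,1)$. Let $q_n(x)$ be the value for the interval of length $2^{-n}$ containing $x$.

For fixed signs and uniform $x$, the sequence $q_n(x)$ is a bounded martingale. It converges almost surely, and since its increments must tend to zero, its limit is 0 or 1. Define $f(x)=1$ exactly when $q_n(x)\to1$. Then $P(f=1\mid J)=q_J$.

*The assumption holds for every choice of signs.* A nonempty node of a tree over $F$ is a half-open interval $I$. Each half of a dyadic interval receives at least $1/4$ of that interval's positive examples.

We first find a dyadic $J\subseteq I$ with $P_1(J\mid I)\ge1/8$. Cut $I$ at the midpoint of the smallest dyadic interval containing it, and keep the part with more positive weight. Let $J$ be the largest dyadic interval inside this part and adjacent to the cut. Either $J$ is the whole part, or the parent of $J$ contains the part. So $J$ has the required weight.

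Write $a=P_1(J\mid I)$ and $b=P_0(J\mid I)$, and define $a_i,b_i$ likewise for $J_i$. Let $\Delta$ be the largest value of $|P_1(x\ge z\mid I)-P_0(x\ge z\mid I)|$ as $z$ ranges over the endpoints and midpoint of $J$. Then $|a-b|\le2\Delta$. The construction gives
$$a_1-a_0=\sigma_J\theta(1-q_J)a,\qquad b_1-b_0=-\sigma_J\theta q_Jb.$$
Consequently,
$$4\Delta\ge|(a_1-b_1)-(a_0-b_0)|=\theta\big((1-q_J)a+q_Jb\big)\ge\theta(a-2\Delta)\ge\theta/8-\Delta.$$
Thus $\Delta\ge\theta/40=2\gamma$, and one of the three tests, or its negation, satisfies (1).

*Few queries do not suffice.* Choose the signs independently and uniformly. Random examples can be simulated by membership queries, so suppose the learner makes at most $m$ queries. Give it the signs of all intervals longer than $2^{-n}$. On each query, also give it all signs within the interval of length $2^{-n}$ containing the query, including the sign of that interval. This information determines the answer.

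Within an unqueried interval $J$ of length $2^{-n}$, the signs remain independent and uniform. For each fixed $x\in J$, the values $q_j(x)$ with $j\ge n$ form a martingale in these signs, again converging to 0 or 1. So the conditional probability that $f(x)=1$ is $q_J$. The learner's expected error is therefore at least
$$\mathbf E[q_n(1-q_n)]-m2^{-n}.$$
One martingale step changes $q(1-q)$ in expectation to $q(1-q)-\theta^2q^2(1-q)^2$. Hence
$$\mathbf E[q_n(1-q_n)]\ge\tfrac14(1-\theta^2/4)^n\ge\tfrac14e^{-n\theta^2/2}.$$
For $n=\lfloor2\theta^{-2}\ln(1/(8\epsilon))\rfloor$, this is at least $2\epsilon$. Expected error at most $\epsilon$ then forces $m\ge\epsilon2^n$, which is at least $(1/\epsilon)^{c/\gamma^2}$ for sufficiently small $c$. □(Theorem 4.4)

**Proof of Theorem 4.5:**

*The bound for Cover.* Consider one execution of line 5, and write $q=q(R)$. Suppose a literal keeps fractions $a$ of the positive and $b$ of the negative examples in $R$. Put $\tau=qa+(1-q)b$. The new precision is $q'=qa/\tau$, so the gain divided by $\pi(R)$ is
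$$a\ln(a/\tau)\ge a-\tau=(1-q)(a-b).$$
Some literal has $a-b\ge2\gamma$, by (1). The chosen literal therefore satisfies
$$a\ln(q'/q)\ge2\gamma(1-q). \tag{10}$$
In particular $q'>q$, and the increase in the log-odds $\ln(q/(1-q))$ is
$$\int_q^{q'}\frac{dz}{z(1-z)}\ge\frac{\ln(q'/q)}{1-q}\ge\frac{2\gamma}{a}. \tag{11}$$

A rule starts with odds at least $\epsilon/2$. Before its last literal, its odds are below $2/\epsilon$. Summing (11) over all its literals except the last gives
$$\sum_i\frac1{a_i}\le\frac{\ln(2/\epsilon)}{\gamma}.$$
This proves the bound on rule length. Since $\ln z\le z/e$, it also gives $\prod_ia_i\ge(\epsilon/2)^{1/(e\gamma)}$.

For the last literal, (10) and $\ln(1/q)\le(1-q)/q$ give $a\ge2\gamma q\ge\gamma\epsilon$. Every rule thus covers at least a fraction $\gamma\epsilon(\epsilon/2)^{1/(e\gamma)}$ of the remaining positive weight, which proves (4).

The final regions of the rules are disjoint, and each satisfies $\nu(R)\le(\epsilon/2)\pi(R)$. So false positives have weight at most $\epsilon/2$. By line 2, false negatives also have weight at most $\epsilon/2$.

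*The hard instance.* Let $n=\lceil N\rceil$. Let $X$ consist of the strings in $\{0,1\}^n$ in which at least $(1/2+\gamma)n$ bits agree. Let $f$ be majority, and let $F$ be the coordinates. A random coordinate agrees with $f$ with probability at least $1/2+\gamma$ at every input, so the assumption holds for all distributions.

Put $\theta=4\gamma$. In the *coin experiment*, draw a uniform label $y$, and then draw $x$ from $\mu_{(2y-1)\theta}$. Let $P$ be the law of $x$ given that $x\in X$ and $f(x)=y$. By Hoeffding's inequality, this event fails with probability at most $\epsilon$. A hypothesis with error $\epsilon$ under $P$ thus has error at most $2\epsilon$ in the coin experiment.

*Rule lists.* Given such a list with $t$ rules, delete those involving more than $w=\lceil\log_{4/3}(t/\epsilon)\rceil$ variables. This changes the output with probability at most $t(3/4)^w\le\epsilon$, so the error is now at most $3\epsilon$.

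Generate $x$ by drawing a $p$-restriction $\rho$ with $p=2\theta\le1/2$, and then setting each unset bit to $y$ with probability $3/4$. Let $j(\rho)$ be the number of unset variables in the first rule not falsified by $\rho$. That rule has the wrong label with probability $1/2$, and it then fires with probability at least $4^{-j}$. By Jensen's inequality,
$$3\epsilon\ge\tfrac12\mathbf E[4^{-j}]\ge\tfrac12\big(\mathbf E[2^j]\big)^{-2}.$$

Extend $\rho$ to $\rho'$ by satisfying this rule. It remains the first rule not falsified, so $\rho$ is determined by $\rho'$ and a subset of its at most $w$ positions. Also $\Pr[\rho]\le(4p)^j\Pr[\rho']$. Summing gives $\mathbf E[2^j]\le(1+8p)^w$. Hence $6\epsilon\ge e^{-128\gamma w}$, and therefore $t\ge(1/\epsilon)^{c/\gamma}$ for sufficiently small $c$.

*Decision trees.* Consider a tree with $t$ leaves and no variable repeated on a path. Under $\mu_0$, its expected depth equals the entropy of the leaf reached, which is at most $\log_2t$. Jensen's inequality gives
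$$B:=\sum_\ell\sqrt{\mu_\theta(\ell)\mu_{-\theta}(\ell)}=\mathbf E_{\mu_0}\left[(1-\theta^2)^{\mathrm{depth}/2}\right]\ge(1-\theta^2)^{(\log_2t)/2}.$$
Its error in the coin experiment is at least $\frac12\sum_\ell\min(\mu_\theta(\ell),\mu_{-\theta}(\ell))$, which is at least $B^2/4$ by the Cauchy–Schwarz inequality. Thus $8\epsilon\ge(1-\theta^2)^{\log_2t}$, and $t\ge(1/\epsilon)^{c/\gamma^2}$ for sufficiently small $c$. □(Theorem 4.5)
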